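\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{\textbf{A short proof of the moderate maximal inequalities
for the Ornstein-Uhlenbeck process}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Zhao proved two-sided maximal inequalities for the
one-dimensional Ornstein-Uhlenbeck process started from zero, valid for
all moderate functions and all stopping times. We give a short,
self-contained proof of their theorem. It\^o's formula shows that time
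and an exponential function of the process satisfy a mixed moment
inequality, once in each order. One elementary domination lemma then
gives both the upper and the lower bound. The argument needs neither the
Markov property nor any previously known maximal inequality, and it
treats small and large times together.

\medskip\noindent
\textbf{Keywords}: moderate function, It\^o's formula, domination
inequality

\medskip\noindent
\textbf{AMS Subject Classifications}: 60H10, 60J60, 60G44, 60E15
\end{abstract}

\section{Introduction}
Let $W$ be a standard Brownian motion and let $\alpha>0$. The Langevin
equation
\[
dX_t=-\alpha X_t\,dt+dW_t,\qquad X_0=0,
\]
defines the Ornstein-Uhlenbeck process, the basic model for the velocity
of a particle subject to friction and thermal noise. Because of the
friction, its running maximum eventually grows only like the square root
of the logarithm of time. Maximal inequalities express this growth in a
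form that remains true at stopping times.

The prototype of such results is the Burkholder-Davis-Gundy (BDG)
inequality \cite[Chapter IV, Section 4]{RY}. For a continuous local
martingale $M$ with $M_0=0$, it compares the moments of
$\sup_{t\le\tau}|M_t|$ with those of $[M]_\tau^{1/2}$, uniformly over
stopping times $\tau$. Powers can be replaced there by arbitrary moderate
functions.

For the Ornstein-Uhlenbeck process, Graversen and Peskir \cite{GP} showed
that $\E\sup_{t\le\tau}|X_t|$ is comparable to
$\alpha^{-1/2}\E\log^{1/2}(1+\alpha\tau)$, and Peskir \cite{P} obtained
$L^1$ bounds of this kind for other diffusions. Jia and Zhao \cite{JZ}
extended the result of \cite{GP} to all moderate functions, and thus to
all positive powers. They estimate the two tails of the maximum at fixed
times, using exit times and the law of the iterated logarithm. They then
restart the process by the Markov property to obtain two good $\lambda$
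inequalities, with separate arguments for small and large times. Chen,
Chen, Cheng and Jia \cite[Theorems 2.3, 2.4 and 4.1]{CCCJ} gave a shorter
proof, the simplest earlier one known to us. It also restarts the process
to obtain two good $\lambda$ inequalities, and its upper bound takes the
Graversen-Peskir inequality as an input.

In this paper we prove the theorem of Jia and Zhao directly from It\^o's
formula. After scaling to $\alpha=1$, we observe that for every integer
$n\ge2$ and all suitably bounded stopping times $\sigma$, the inequality
\[
\E A_\sigma^n\le n\,\E\Big[\sup_{t\le\sigma}A_t^{n-1}\,
\sup_{t\le\sigma}B_t\Big]
\]
holds for both of the pairs
\[
(A_t,B_t)=\big(\e^{X_t^2/(2n)}-1,\ t\big)
\qquad\text{and}\qquad
(A_t,B_t)=\big(t,\ \e^{X_t^2}-1\big).
\]
A single lemma converts this inequality into a comparison of the maxima
of $A$ and $B$, so the two bounds have the same proof. The factor $1/(2n)$
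in the exponent is what makes high powers tractable, and it costs only a
constant once logarithms are taken. No estimate at fixed times and no
restart of the process is needed.

Several ingredients have classical sources. Comparing time with a function
of $X$ in both directions is the idea of \cite{GP}, and the function
$\e^{x^2}-1$ also serves as a majorant in \cite{CCCJ}. Mixed moments of
the above type occur in the proof of the BDG inequality by It\^o's formula
\cite[Chapter IV, Section 4]{RY}. Our domination lemma combines Lenglart's
stopping argument \cite{L} with the integration and absorption step of
Burkholder's good $\lambda$ method \cite{B}; see \cite{LLP} and
\cite[Section 2.3]{KS} for related lemmas. The contribution here is the
pair of estimates above and the resulting proof.

\section{Results}
We work on a filtered probability space $(\Omega,\{\mathscr F_t\},\Prob)$
satisfying the usual conditions. Given $\alpha>0$ and a standard
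$\{\mathscr F_t\}$-Brownian motion $W$, let $X$ solve
\begin{equation}\label{sde}
dX_t=-\alpha X_t\,dt+dW_t,\qquad X_0=0.
\end{equation}
Stopping times may be infinite, in which case increasing functions and
processes are evaluated by their limits.

\begin{definition}
A continuous nondecreasing function $f:\R_+\to\R_+$ with $f(0)=0$ is
\emph{moderate} if there are $\beta>1$ and $\gamma\ge1$ such that
$f(\beta x)\le\gamma f(x)$ for all $x\ge0$.
\end{definition}

Such a function grows at most polynomially. Choose an integer $n\ge2$ with
$\beta^{n-1}\ge\gamma$. If $\beta^k\le c<\beta^{k+1}$ for an integer
$k\ge0$, then $f(cx)\le\gamma^{k+1}f(x)$ and $\gamma^k\le c^{n-1}$. Hence
\begin{equation}\label{growth}
f(cx)\le\gamma c^{n-1}f(x)\qquad\text{for all }c\ge1,\ x\ge0.
\end{equation}

The following is the main theorem of \cite{JZ}.

\begin{theorem}\label{main}
Let $f$ be moderate. There are constants $c_{\alpha,f},C_{\alpha,f}>0$
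such that every $\{\mathscr F_t\}$-stopping time $\tau$ satisfies
\begin{equation}\label{moderate}
c_{\alpha,f}\,\E f\big(\log^{1/2}(1+\alpha\tau)\big)
\le\E\Big[\sup_{0\le t\le\tau}f(|X_t|)\Big]
\le C_{\alpha,f}\,\E f\big(\log^{1/2}(1+\alpha\tau)\big).
\end{equation}
Moreover, for each $p>0$ there are constants $c_p,C_p>0$, depending only
on $p$, such that
\begin{equation}\label{Lp}
\frac{c_p}{\alpha^{p/2}}\,\E\log^{p/2}(1+\alpha\tau)
\le\E\Big[\sup_{0\le t\le\tau}|X_t|^p\Big]
\le\frac{C_p}{\alpha^{p/2}}\,\E\log^{p/2}(1+\alpha\tau).
\end{equation}
\end{theorem}

As in \cite{GP,JZ}, a time change gives an inequality for Brownian motion
and other continuous local martingales. We recall this consequence, which
is not used in the proof of the theorem.

\begin{corollary}
Let $f$ be moderate. There are constants $c_f,C_f>0$ such that, for every
continuous local martingale $M$ with $M_0=0$ and every stopping time
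$\tau$,
\[
c_f\,\E f\big(\ell([M]_\tau)\big)
\le\E\bigg[\sup_{0\le t\le\tau}
f\bigg(\frac{|M_t|}{\sqrt{1+[M]_t}}\bigg)\bigg]
\le C_f\,\E f\big(\ell([M]_\tau)\big),
\]
where $\ell(s)=\log^{1/2}(1+\log(1+s))$.
\end{corollary}

\begin{proof}
By the Dambis-Dubins-Schwarz theorem \cite[Chapter V, Section 1]{RY}, on a
possibly enlarged space, $M$ is a Brownian motion run with the clock
$[M]$, and $[M]_\tau$ is a stopping time of the time-changed filtration.
So we may take $M=W$. The process $\e^{-t/2}W_{\e^t-1}$ solves an equation
of the form \eqref{sde} with $\alpha=1/2$ in the filtration
$\{\mathscr F_{\e^t-1}\}$, for which $\log(1+\tau)$ is a stopping time.
Now apply \eqref{moderate}, and use \eqref{growth} together with
$\frac12\log(1+s)\le\log(1+s/2)\le\log(1+s)$.
\end{proof}

\section{Proof of Theorem \ref{main}}
For a continuous process $Z$, write $Z_t^*=\sup_{0\le s\le t}|Z_s|$. Given
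an integer $n\ge2$, put
\[
u(x)=\e^{x^2/(2n)}-1,\qquad v(x)=\e^{x^2}-1.
\]
The first of our two lemmas contains all that we need to know about $X$.

\begin{lemma}\label{ito}
Let $\alpha=1$, and let $\sigma$ be a stopping time such that $\sigma$ and
$X_\sigma^*$ are bounded. Then
\[
\E\,u(X_\sigma)^n\le n\,\E\big[u(X_\sigma^*)^{n-1}\sigma\big]
\qquad\text{and}\qquad
\E\,\sigma^n\le n\,\E\big[\sigma^{n-1}v(X_\sigma^*)\big].
\]
\end{lemma}

\begin{proof}
Let $Lh=\frac12h''-xh'$, and write $y=x^2/(2n)$. The inequality
$1+y\le\e^y$ is equivalent to $y\e^y\le(1+y)u$. Thus
\begin{align*}
(u^n)'&=x\e^yu^{n-1},\\
(u^n)''&=(1+2y)\e^yu^{n-1}+2(n-1)y\e^{2y}u^{n-2}
\le2n(1+y)\e^yu^{n-1}.
\end{align*}
Since $x^2=2ny$, we get
\[
L(u^n)\le n(1-y)\e^yu^{n-1}\le nu^{n-1},
\qquad\text{while}\qquad Lv=\e^{x^2}\ge1.
\]
Apply It\^o's formula to $u(X_t)^n$ and to $t^{n-1}v(X_t)$. The stochastic
integrals have bounded integrands up to the bounded time $\sigma$, so
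their means vanish. Therefore
\[
\E\,u(X_\sigma)^n\le n\,\E\int_0^\sigma u(X_t)^{n-1}dt,
\qquad
\E\big[\sigma^{n-1}v(X_\sigma)\big]
\ge\E\int_0^\sigma t^{n-1}dt=\frac1n\,\E\,\sigma^n.
\]
The claims follow because $u$ and $v$ are increasing functions of $|x|$.
\end{proof}

The second lemma turns either of these estimates into a maximal
inequality.

\begin{lemma}\label{dom}
Let $n\ge2$ and $\gamma\ge1$. Let $A$ and $B$ be nonnegative continuous
adapted processes with $A_0=B_0=0$, and suppose that
\begin{equation}\label{mixed}
\E A_\sigma^n\le n\,\E\big[(A_\sigma^*)^{n-1}B_\sigma^*\big]
\end{equation}
for every stopping time $\sigma$ such that $\sigma$, $A_\sigma^*$ and
$B_\sigma^*$ are bounded. Let $F:\R_+\to\R_+$ be continuous and
nondecreasing, with $F(0)=0$ and $F(cy)\le\gamma c^{(n-1)/2}F(y)$ for all
$c\ge1$, $y\ge0$. Then, with $K=4\gamma n$, every stopping time $\tau$
satisfies
\[
\E F(A_\tau^*)\le2\,\E F(KB_\tau^*).
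\]
\end{lemma}

\begin{proof}
By monotone convergence, we may replace $\tau$ by
$\tau\wedge k\wedge\inf\{t:A_t\ge k\}$ and so assume that $\tau$ and
$A_\tau^*$ are bounded. For $\lambda>0$, let
\[
\sigma=\tau\wedge\inf\{t:A_t\ge\lambda\text{ or }KB_t\ge\lambda\}.
\]
By continuity, $A_\sigma^*\le\lambda\wedge A_\tau^*$ and
$B_\sigma^*\le\lambda/K$, and $A_\sigma=\lambda$ on the event
$\{A_\tau^*\ge\lambda>KB_\tau^*\}$. Hence \eqref{mixed} gives
\begin{equation}\label{tail}
\Prob(A_\tau^*\ge\lambda)-\Prob(KB_\tau^*\ge\lambda)
\le\frac{\E A_\sigma^n}{\lambda^n}
\le\frac1{4\gamma}\,
\E\bigg[\Big(1\wedge\frac{A_\tau^*}{\lambda}\Big)^{n-1}\bigg].
\end{equation}
For $a\ge0$, the number $(1\wedge a/\lambda)^{n-1}$ is the Lebesgue
measure of $\{s\in(0,1):\lambda\le as^{-1/(n-1)}\}$. By Tonelli's theorem,
\[
\int_0^\infty\Big(1\wedge\frac a\lambda\Big)^{n-1}dF(\lambda)
=\int_0^1F\big(as^{-1/(n-1)}\big)\,ds
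\le\gamma F(a)\int_0^1s^{-1/2}ds=2\gamma F(a).
\]
Integrating \eqref{tail} against $dF(\lambda)$ therefore yields
\[
\E F(A_\tau^*)\le\E F(KB_\tau^*)+\tfrac12\,\E F(A_\tau^*).
\]
The last term is finite and can be moved to the left.
\end{proof}

It remains to choose $F$.

\begin{proof}[Proof of Theorem \ref{main}]
Take $n$ and $\gamma$ as in \eqref{growth}, and set
$F(y)=f(\log^{1/2}(1+y))$. Since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$,
this function satisfies the assumptions of Lemma \ref{dom}. Also
\[
F(u(x))=f\big(|x|/\sqrt{2n}\big),\qquad F(v(x))=f(|x|).
\]
Suppose first that $\alpha=1$. By Lemma \ref{ito}, condition \eqref{mixed}
holds for $(A_t,B_t)=(u(X_t),t)$ and for $(A_t,B_t)=(t,v(X_t))$. With
$D=2\gamma K^{(n-1)/2}$, Lemma \ref{dom} gives, respectively,
\[
\E f\big(X_\tau^*/\sqrt{2n}\big)\le D\,\E F(\tau)
\qquad\text{and}\qquad
\E F(\tau)\le D\,\E f(X_\tau^*).
\]
In view of \eqref{growth}, these are the two bounds for $\alpha=1$.

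For general $\alpha$, the process $\sqrt\alpha X_{t/\alpha}$ solves
\eqref{sde} with parameter $1$ and driving Brownian motion
$\sqrt\alpha W_{t/\alpha}$ in the filtration $\{\mathscr F_{t/\alpha}\}$,
for which $\alpha\tau$ is a stopping time. Consequently,
\[
D^{-1}\,\E F(\alpha\tau)\le\E f\big(\sqrt\alpha X_\tau^*\big)
\le\gamma(2n)^{(n-1)/2}D\,\E F(\alpha\tau),
\]
with constants independent of $\alpha$. Taking $f(x)=x^p$ gives
\eqref{Lp}. For any moderate $f$, we have
$\sup_{t\le\tau}f(|X_t|)=f(X_\tau^*)$, and \eqref{growth} shows that
$f(\sqrt\alpha x)$ and $f(x)$ are comparable with constants depending only
on $\alpha$ and $f$. This gives \eqref{moderate}.
\end{proof}

\end{document}
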